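# Noisy Low-Rank and Sparse Regression with a Monotone Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression in which about $m$ of the $n$ measurements are Gaussian and the others are chosen by an adversary. Every label is correct up to independent noise of variance $\sigma^2$. The known efficient methods for this model have error bounds that stay at the noise level or grow with $n$. We determine how far these bounds can be improved.

For a $d\times d$ matrix of rank $r$, we show that the minimax squared error remains $\sigma^2rd/m$. We give a convex program whose squared error is, up to logarithms,
$$\sigma^2\min\Big\{1,\ \frac{rd\,\min\{n,\,m+d^2\}}{m^2}\Big\}.$$
We then prove a matching lower bound, at every rank, for all estimators of polylogarithmic degree. Thus correctly labelled extra data open a statistical–computational gap in the low-degree model. Beating the noise level takes about $rd$ Gaussian measurements statistically, but about $\sqrt r\,d^{3/2}$ for low-degree estimators. We obtain a similar gap for sparse regression.

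## 1 Introduction

Consider the task of estimating a structured signal $x^*\in\mathbb R^p$ from
$$b_i=\langle a_i,x^*\rangle+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1}$$
where the $\xi_i$ are independent standard Gaussians. Let $A$ be the matrix with rows $a_i$. We treat two settings together.

| Setting | Signal | $\lVert\cdot\rVert_1$ and $\lVert\cdot\rVert_\infty$ | $\omega^2$ |
|---|---|---|---|
| Matrix sensing, $p=d^2$ | rank at most $r$ | nuclear and operator norms | $d$ |
| Sparse regression | at most $r$ nonzero entries | $\ell_1$ and $\ell_\infty$ norms | $\log 2p$ |

We write $q=r\omega^2$ and $\Lambda=\log(100np)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $c,C>0$ are absolute constants that may change between statements.

With $m\ge Cq$ Gaussian measurements, convex programs attain the squared error $O(\sigma^2q/m)$ [CT07, CP11]. A standard test of the robustness of such a guarantee is to let an adversary supply additional data.

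**Assumption 1.1 (Semi-random design).** A hidden set $S$ contains each index independently with probability $m/n$. The rows $a_i$ for $i\in S$ are independent standard Gaussian vectors. After seeing them, a possibly randomized adversary chooses the signal and the remaining rows. The noise in (1) is drawn last. The estimator sees $(A,b)$ and knows $m,r,\sigma$, but not $S$.

When $\sigma=0$, the added rows are valid constraints, so norm minimization still recovers $x^*$. When $\sigma>0$, the two standard analyses lose much more. Bounding the residuals gives a squared error of about $\sigma^2$, which does not decrease with $m$. The Lasso analysis, for bounded rows, gives about $\sigma^2qn/m^2$, which the adversary can make arbitrarily large. This leaves a basic question:

> Can an efficient estimator keep the rate $\sigma^2q/m$ when it is given extra, correctly labelled data? If not, what rate can it keep?

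### 1.1 Contributions

**An efficient rate that does not depend on $n$.** Theorem 4.1 gives a convex program with squared error $O(\sigma^2q(m+p)/m^2)$, however many rows are added. The same program also attains the two standard bounds above.

**No statistical loss.** Theorem 4.2 shows that an inefficient estimator attains $O(\sigma^2q/m)$ against every adversary.

**A matching low-degree lower bound.** Theorem 4.4 bounds the mean squared error of every estimator that is a low-degree polynomial in $A$, with arbitrary dependence on $b$. It matches Theorem 4.1, up to polylogarithmic factors, for matrices of every rank. It also matches for sparse vectors when $r\ge\sqrt p$ or $n\le r^2$.

For matrix sensing with polynomially many added rows, the worst-case squared errors are as follows, up to such factors.

| Gaussian measurements | Minimax error | Convex program and low-degree limit |
|---|---|---|
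| $rd\lesssim m\le\sqrt r\,d^{3/2}$ | $\sigma^2rd/m$ | $\sigma^2$ |
| $\sqrt r\,d^{3/2}\le m\le d^2$ | $\sigma^2rd/m$ | $\sigma^2rd^3/m^2$ |
| $m\ge d^2$ | $\sigma^2rd/m$ | $\sigma^2rd/m$ |

The lower bound is unconditional for the stated class of estimators. Such bounds are standard evidence for hardness against all polynomial-time algorithms [SW22], but we do not prove that extension.

### 1.2 Related Work

Monotone adversaries go back to Blum and Spencer [BS95] and Feige and Kilian [FK01]. For community recovery, they can shift statistical thresholds [MPW16] and, under a planted clique type assumption, computational ones [BB20].

The closest work is that of Kelner, Li, Liu, Sidford and Tian [KLL+23]. They solve semi-random sparse recovery in nearly linear time. Their error is controlled by the $m$ largest noise entries, which for Gaussian noise gives a squared error of order $\sigma^2\log(en/m)$. Gao and Cheng [GC23] study semi-random matrix sensing. To our knowledge, the best efficient rate under stochastic noise has been open in both settings.

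The loss that we use has appeared in other contexts. It is the loss behind the lava estimator [CHL17] and a form of spectral deconfounding [CBM20]. Its one-row version is the auxiliary function of Gower, Defazio and Rabbat [GDR21], obtained by giving each data point an auxiliary variable and projecting in the enlarged space. Our addition is its analysis under a monotone adversary.

Zhang, Wainwright and Jordan [ZWJ14] prove conditional hardness of sparse prediction for badly conditioned designs. Negatively spiked designs have been used for low-degree hardness of certifying restricted isometry [DKWB21] and of regression with correlated covariates [KKMR24, BDT24]. Our instances also use a negative spike. In addition, they contain a standard Gaussian design, so their noiseless version is easy.

Our proof builds on the cumulant method of Schramm and Wein [SW22] and the dual certificates of Sohn and Wein [SW25]. In an additive Gaussian model, the equations for the certificate are triangular. A negative spike destroys this structure, and we solve the equations by a Neumann series instead.

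## 2 The Slack Estimator

### 2.1 The projection viewpoint

Give each equation in (1) its own slack variable $\zeta_i$. The enlarged system $Aw+\zeta=b$ is always consistent. We score a candidate $x$ by the squared distance from $(x,0)$ to its solutions:
$$h(x)=\frac12\min_{w,\zeta}\big\{\beta\|w-x\|^2+\|\zeta\|^2\ :\ Aw+\zeta=b\big\},\qquad \beta=9(m+p). \tag{2}$$
This is a convex quadratic. Let $B$ be its Hessian, and let $A_S$ consist of the Gaussian rows.

**Lemma 2.1 (Curvature).** If $A_S^\top A_S\preceq\beta I$, then $B\succeq\frac12A_S^\top A_S$.

*Proof.* Setting $b=0$ in (2) gives
$$\Delta^\top B\Delta=\min_w\ \beta\|w-\Delta\|^2+\|Aw\|^2\ \ge\ \min_w\ \|A_S(w-\Delta)\|^2+\|A_Sw\|^2\ \ge\ \tfrac12\|A_S\Delta\|^2.\qquad\square$$

### 2.2 The reweighting viewpoint

Solving the ridge regression problem in (2) gives
$$h(x)=\tfrac12(Ax-b)^\top(I+AA^\top/\beta)^{-1}(Ax-b).$$
Thus $h$ discounts the directions that have been measured heavily. This limits the noise that the adversary can inject.

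**Lemma 2.2 (Noise).** Given $A$ and $x^*$, the gradient $\nabla h(x^*)$ is a centered Gaussian vector. Its covariance is at most $\sigma^2A^\top A$, and also at most $\frac14\sigma^2\beta I$.

*Proof.* With $H=A^\top A$, the covariance is $\sigma^2H(I+H/\beta)^{-2}$. For $u\ge0$ we have $u/(1+u/\beta)^2\le\min\{u,\beta/4\}$. $\square$

We use $h$ inside a Dantzig selector [CT07].

**Algorithm 1 (Slack estimator).**

1. Set $R=2\omega+\sqrt{2\Lambda}$ and $\lambda=50\sigma\min\{\omega\sqrt\beta,\ R\sqrt{2n\Lambda}\}$.
2. Discard the rows with $\|a_i\|_\infty>R$, and form $h$ from the remaining rows.
3. Using those rows, return a solution of the following program, or $0$ if it is infeasible:
$$\min_x\|x\|_1\quad\text{subject to}\quad\|\nabla h(x)\|_\infty\le\lambda,\qquad\max_i|\langle a_i,x\rangle-b_i|\le\sigma\sqrt{2\Lambda}.$$

This is a semidefinite program for matrices and a linear program for sparse vectors.

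## 3 The Diluting Adversary

For the lower bound we rescale so that $\sigma=1$.

**Definition 3.1.** An estimator has *degree* $D\ge1$ if each of its coordinates is a polynomial of total degree at most $D$ in the entries of $A$. The coefficients may be arbitrary measurable functions of $b$.

Fix $\nu\in[m,n]$ and $t\in(0,1/2]$, and put $\alpha=m/\nu$. Let $V$ be a random signal with $\|V\|=1$, and set $x^*=tV$. Independently, each index is *good* with probability $m/n$, a *decoy* with probability $(\nu-m)/n$, and *empty* otherwise. Empty rows are zero. The other rows are
$$a_i=(I-VV^\top)g_i+z_iV,\qquad g_i\sim N(0,I_p),\qquad z_i\sim\begin{cases}N(0,1)&\text{if $i$ is good},\\ N(0,\alpha)&\text{if $i$ is a decoy},\end{cases} \tag{3}$$
with all draws independent. The good rows are standard Gaussian and independent of $V$, so Assumption 1.1 holds. A nonempty row has the label $b_i=tz_i+\xi_i$.

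The decoys add much noise and little signal. The statistic $A^\top b$ has a signal of size about $mt$ and a noise of size $\sqrt\nu$ per coordinate, which suggests the threshold $t^2\approx q\nu/m^2$. However, the decoys are also nearly orthogonal to $V$. We must show that a low-degree estimator cannot exploit this.

### 3.1 The generating function viewpoint

Condition on $b$ and on the set of nonempty indices, and write $\mathbb E'$ for the conditional expectation. From now on, $i$ ranges over the nonempty indices. Under $\mathbb E'$, the variables $V$, $g=(g_i)$ and the $z_i$ are independent. Moreover, $V$ and $g$ keep their original laws.

Define vectors $\gamma_k=(\gamma_{i,k})_i$ by the expansion
$$\log\mathbb E'\,e^{z_iy-y^2/2}=\sum_{k\ge1}\gamma_{i,k}\,y^k.$$

**Lemma 3.2 (Dilution).** There is an absolute constant $C_1\ge1$ such that, with probability at least $3/4$,
$$\|\gamma_1\|^2\le400\,m^2t^2/\nu\qquad\text{and}\qquad\|\gamma_k\|^2\le\nu(C_1k)^k\quad\text{for all }k\ge2.$$

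All proofs omitted from the main text are in Appendix B.

For variables $s=(s_i)$ with $s_i\in\mathbb R^p$, define
$$\Phi(s)=\sum_i\sum_{k\ge1}\gamma_{i,k}\langle s_i,V\rangle^k,\qquad\mathcal T[\phi]=\frac{\mathbb E_V[\phi\,e^{\Phi(s)}]}{\mathbb E_V[e^{\Phi(s)}]}. \tag{4}$$
We regard these as formal power series in $s$. The denominator has constant term $1$, so the quotient is well defined. Let $M_{\ell,j}$ be the homogeneous part of degree $j$ of $\mathcal T[V^{\otimes\ell}]$.

For a tensor-valued homogeneous polynomial $F$ of degree $j$, let $|F|$ be the least Frobenius norm of a tensor $T$ with $F(s)=T[s^{\otimes j}]$. The minimum is attained when $T$ is symmetric in its $j$ inputs.

**Lemma 3.3 (Certificate).** Let $\theta=1/(4\sqrt D)$. Suppose that
$$|M_{\ell,j}|\le\theta^{\ell+j}\qquad\text{for }1\le\ell\le2D\text{ and }0\le j\le D. \tag{5}$$
Then every estimator $\hat x$ of degree $D$ satisfies $\mathbb E'\|\hat x-x^*\|^2\ge3t^2/4$.

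## 4 Estimation Theory

### 4.1 Upper Bounds

Let $\mathcal C=\{\Delta:\|\Delta\|_1\le3\sqrt r\,\|\Delta\|\}$. By Lemma A.1, when $m\ge Cq$ the following hold together with probability at least $0.95$:
$$|S|\le2m,\qquad A_S^\top A_S\preceq\beta I,\qquad\max_{i\in S}\|a_i\|_\infty\le R,\qquad\|A_S\Delta\|^2\ge\tfrac m4\|\Delta\|^2\ \text{ for all }\Delta\in\mathcal C. \tag{6}$$
The upper bounds use only (6). They therefore also hold when $S$ has exactly $m$ elements, in arbitrary positions.

**Theorem 4.1 (Efficient rate).** Let Assumption 1.1 hold with $m\ge Cq$. With probability at least $0.9$, Algorithm 1 returns $\hat x$ with
$$\|\hat x-x^*\|^2\le C\sigma^2\min\Big\{\Lambda,\ \frac{qn\Lambda^2}{m^2},\ \frac{q(m+p)}{m^2}\Big\}.$$

*Proof.* Fix a design satisfying (6). No row of $S$ is discarded. Let $A$ now denote the retained rows.

We first check that $x^*$ is feasible. The expected norm of a centered Gaussian vector is monotone in its covariance. Hence Lemmas 2.2 and A.2 give
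$$\mathbb E\|\nabla h(x^*)\|_\infty\le\sigma\min\{\omega\sqrt\beta,\ R\sqrt{2n\Lambda}\}=\lambda/50.$$
By Markov's inequality, the first constraint fails at $x^*$ with probability at most $0.02$. The second fails with probability at most $2ne^{-\Lambda}\le0.02$.

Suppose that both hold, and let $\Delta=\hat x-x^*$. Since $\|\hat x\|_1\le\|x^*\|_1$, Lemma A.3 gives $\Delta\in\mathcal C$. By Lemma 2.1 and (6),
$$\tfrac m8\|\Delta\|^2\le\Delta^\top B\Delta=\langle\nabla h(\hat x)-\nabla h(x^*),\Delta\rangle\le2\lambda\|\Delta\|_1\le6\lambda\sqrt r\,\|\Delta\|.$$
Thus $\|\Delta\|\le48\lambda\sqrt r/m$. Since $rR^2\le Cq\Lambda$, this proves the second and third bounds. The residual constraint gives
$$\tfrac m4\|\Delta\|^2\le\|A_S\Delta\|^2\le2m\cdot8\sigma^2\Lambda,$$
which proves the first. $\square$

**Theorem 4.2 (Statistical rate).** Under the same assumptions, there is an estimator with $\|\hat x-x^*\|^2\le C\sigma^2q/m$ with probability at least $0.9$, for every $n$.

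### 4.2 General Lower Bound

Let $K_j$ be the cumulant tensor of order $j$ of $V$. Its entries are the joint cumulants of $j$ coordinates of $V$. We need one property of the prior.

**Assumption 4.3 (Cumulants).** We have $\|V\|=1$ and $\mathbb EV=0$. There are numbers $Q\ge\sqrt P>0$ such that
$$\|K_j\|\le(2j)^{3j}\,\frac{Q}{\sqrt P}\,Q^{-j/2}\qquad\text{for }2\le j\le3D.$$

In our applications, $Q$ is the number of degrees of freedom and $P$ is an effective dimension.

**Theorem 4.4 (Low-degree error).** Let Assumption 4.3 hold. Suppose that $Q\le m\le cP/D^{20}$ and $n\ge m$. Then there is an adversary satisfying Assumption 1.1 against which every estimator of degree $D$ has
$$\mathbb E\|\hat x-x^*\|^2\ge c\,\sigma^2\min\Big\{1,\ \frac{Q\min\{n,P\}}{D^{30}m^2}\Big\}.$$

*Proof.* Let $\varepsilon=c_0D^{-5}$, where $c_0$ is a small absolute constant. Use the adversary (3) with
$$\nu=\min\{n,\varepsilon^4P\},\qquad t^2=\min\Big\{\frac14,\ \frac{\varepsilon^2Q\nu}{400m^2}\Big\}.$$
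For $c\le c_0^4$, the hypotheses give $Q\le m\le\nu\le\varepsilon^4P$. We verify (5) on the event of Lemma 3.2.

Write $\kappa$ for the joint cumulant. Differentiating $\log\mathbb E_Ve^{\eta\phi+\Phi}$ at $\eta=0$ gives
$$\mathcal T[\phi]=\sum_{J\ge0}\frac1{J!}\,\kappa(\phi,\underbrace{\Phi,\dots,\Phi}_{J}).$$
The part of $\Phi$ of degree $k$ is represented by the tensor $\big(\sum_i\gamma_{i,k}e_i^{\otimes k}\big)\otimes V^{\otimes k}$. Its first factor is deterministic and has norm $\|\gamma_k\|$. Therefore
$$|M_{\ell,j}|\le\sum_{J\ge0}\ \sum_{\substack{k_1+\dots+k_J=j\\k_1,\dots,k_J\ge1}}\big\|\kappa(V^{\otimes\ell},V^{\otimes k_1},\dots,V^{\otimes k_J})\big\|\prod_{v=1}^J\|\gamma_{k_v}\|. \tag{7}$$

The cumulant in (7) involves $N=\ell+j\le3D$ copies of $V$, arranged in $J+1$ groups. By Lemma A.4, it is a sum of products $\bigotimes_{E\in\pi}K_{|E|}$ over the partitions $\pi$ of the copies that connect all the groups.

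Consider the bipartite multigraph on the groups and the blocks of $\pi$, with one edge for each copy. It is connected, and it has $N$ edges and $|\pi|+J+1$ vertices. Hence $|\pi|\le N-J$. There are at most $N^N$ partitions, and $Q/\sqrt P\ge1$. So the cumulant has norm at most
$$(6D)^{4N}\Big(\frac Q{\sqrt P}\Big)^{N-J}Q^{-N/2}=(6D)^{4N}\Big(\frac QP\Big)^{\ell/2}\prod_{v=1}^J\Big[\Big(\frac QP\Big)^{k_v/2}\frac{\sqrt P}Q\Big].$$

We pair each bracket with its factor $\|\gamma_k\|$ in (7). For $k=1$ the product is $\|\gamma_1\|/\sqrt Q\le\varepsilon$, by the choice of $t$. For $k\ge2$ it is
$$\frac{\|\gamma_k\|}{\sqrt P}\Big(\frac QP\Big)^{(k-2)/2}\le(C_1D)^{k/2}\,\varepsilon^2\,\varepsilon^{k-2}.$$
Also $(Q/P)^{\ell/2}\le\varepsilon^\ell$, and (7) has at most $2^j$ terms. It follows that
$$|M_{\ell,j}|\le\big(2(6D)^4\sqrt{C_1D}\,\varepsilon\big)^{\ell+j}.$$
For small enough $c_0$, this gives (5). Lemmas 3.2 and 3.3 now yield $\mathbb E\|\hat x-x^*\|^2\ge9t^2/16$. Since $\varepsilon^2\nu\ge\varepsilon^6\min\{n,P\}$, the theorem follows. $\square$

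### 4.3 Matrix Sensing

**Corollary 4.5.** Let $rd\le m\le cd^2/D^{20}$ and $n\ge m$. There is an adversary for rank-$r$ matrix sensing against which every estimator of degree $D$ has
$$\mathbb E\|\hat x-x^*\|^2\ge c\,\sigma^2\min\Big\{1,\ \frac{rd\,\min\{n,d^2\}}{D^{30}m^2}\Big\}.$$

This matches Theorem 4.1 up to a factor $O(D^{30}\Lambda^2)$.

For $m>cd^2/D^{20}$, Theorem 4.1 gives $O(D^{20}\sigma^2rd/m)$. Up to the factor $D^{20}$, this is the classical minimax lower bound $\Omega(\sigma^2rd/m)$ for Gaussian designs [CP11]. That bound applies here because the adversary may add only zero rows. For polylogarithmic $D$, the upper and lower bounds therefore agree up to polylogarithmic factors for every rank and all $Crd\le m\le n$.

### 4.4 Sparse Regression

**Corollary 4.6.** Let $r\le m\le c\min\{p,r^2\}/D^{20}$ and $n\ge m$. There is an adversary for $r$-sparse regression against which every estimator of degree $D$ has
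$$\mathbb E\|\hat x-x^*\|^2\ge c\,\sigma^2\min\Big\{1,\ \frac{r\,\min\{n,p,r^2\}}{D^{30}m^2}\Big\}.$$

For $n,p\ge r^2$, low-degree estimators thus cannot improve on the noise-level guarantee of [KLL+23], beyond logarithms, until $m$ is about $r^{3/2}$.

**Remark 4.7.** Corollary 4.6 matches Theorem 4.1 when $r\ge\sqrt p$ or $n\le r^2$. When both $n$ and $p$ are much larger than $r^2$, it still separates the low-degree rate from the statistical rate. We do not determine the best efficient rate in that regime.

# Appendix

Appendix A collects standard facts. Appendix B proves the two lemmas of Section 3, the statistical rate, and the two corollaries.

## A Auxiliary Lemmas

**Lemma A.1.** If $m\ge Cq$, then (6) holds with probability at least $0.95$.

*Proof.* Each of the following fails with probability at most $2e^{-cm}$.

- By Chernoff's bound, $m/2\le|S|\le2m$.
- The largest singular value of $A_S$ is at most $\sqrt{|S|}+\sqrt p+\sqrt m$. This is at most $\sqrt\beta$ when $|S|\le2m$.
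- For all unit vectors $\Delta\in\mathcal C$, we have $\|A_S\Delta\|\ge\sqrt{|S|-1}-6\sqrt q-0.1\sqrt m$. This is Gordon's theorem [Gor88], since by Lemma A.2 these vectors have Gaussian width at most $6\sqrt q$.

For large $C$ and $|S|\ge m/2$, the last lower bound is at least $\sqrt m/2$. Finally, Gaussian concentration gives $\Pr(\|a_i\|_\infty>R)\le e^{-\Lambda}$ for each Gaussian row, and $ne^{-\Lambda}\le0.01$. $\square$

**Lemma A.2.** A standard Gaussian $g\in\mathbb R^p$ has $\mathbb E\|g\|_\infty\le2\omega$. If at most $n$ fixed rows satisfy $\|a_i\|_\infty\le R$, then $\mathbb E\|\sum_i\xi_ia_i\|_\infty\le R\sqrt{2n\log2p}$.

These are the standard bounds for Gaussian maxima, Gaussian matrices and matrix Gaussian series [Tro15, Chapter 4].

**Lemma A.3.** If $\|x^*+\Delta\|_1\le\|x^*\|_1$, then $\Delta\in\mathcal C$.

*Proof.* For vectors, let $\Delta''$ be the part of $\Delta$ outside the support of $x^*$. For matrices, let it be the compression of $\Delta$ to the orthogonal complements of the row and column spaces of $x^*$. Put $\Delta'=\Delta-\Delta''$.

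Then $\|x^*+\Delta''\|_1=\|x^*\|_1+\|\Delta''\|_1$, so $\|\Delta''\|_1\le\|\Delta'\|_1$. Also $\Delta'$ has sparsity or rank at most $2r$, and $\|\Delta'\|\le\|\Delta\|$. Hence $\|\Delta\|_1\le2\sqrt{2r}\,\|\Delta\|$. $\square$

**Lemma A.4 (Leonov–Shiryaev [LS59]).** Let bounded random variables $Y_1,\dots,Y_N$ be divided into groups, and take the product within each group. The joint cumulant of these products is
$$\sum_\pi\prod_{E\in\pi}\kappa(Y_v:v\in E).$$
The sum is over the partitions $\pi$ of $\{1,\dots,N\}$ whose join with the partition into groups has a single block.

## B Missing Proofs

### B.1 Proof of Lemma 3.2

Given $b_i$, the law of $z_i$ is a mixture of two Gaussians with variances at most $1$. Their means are $tb_i/(1+t^2)$ and $\alpha tb_i/(1+\alpha t^2)$.

The weight of the first component is at most $2\alpha e^{t^2b_i^2/2}$. For $\alpha>1/2$ this is trivial. For $\alpha\le1/2$ it follows from Bayes' rule, because the density ratio of $N(0,1+t^2)$ to $N(0,1+\alpha t^2)$ at $b_i$ is at most $e^{t^2b_i^2/2}$. Thus
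$$|\gamma_{i,1}|=|\mathbb E'z_i|\le3\alpha t|b_i|\,e^{t^2b_i^2/2}.$$
Since $t^2\le1/4$, the label $b_i$ is a mixture of centered Gaussians with variances at most $5/4$. So
$$\mathbb E\,b_i^2e^{b_i^2/4}\le\tfrac54\big(\tfrac38\big)^{-3/2}<5.5.$$
There are $\nu$ nonempty indices in expectation, which gives $\mathbb E\|\gamma_1\|^2\le50\nu\alpha^2t^2=50m^2t^2/\nu$. By Markov's inequality, the first claim fails with probability at most $1/8$.

Next, $\mathbb E'e^{z_iy-y^2/2}$ is a convex combination of functions $e^{\mu y-vy^2/2}$ with $|\mu|\le|b_i|$ and $v\in[0,1]$. For complex $y$ with $|y|\le1/(4+4|b_i|)$, each exponent has modulus at most $1/4$. The combination is therefore within $0.3$ of $1$, and its logarithm is analytic and bounded by $1$.

Cauchy's estimate gives $|\gamma_{i,k}|\le(4+4|b_i|)^k$, so $\mathbb E\|\gamma_k\|^2\le\nu(Ck)^k$. Apply Markov's inequality with failure probability $8^{-k}$ and sum over $k\ge2$. The second claim then fails with probability less than $1/8$. $\square$

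### B.2 Proof of Lemma 3.3

We construct an $\mathbb R^p$-valued polynomial $u(g)$ such that $\mathbb E'\|u(g)\|^2\le1/4$ and
$$\mathbb E'[f(A)u(g)]=\mathbb E'[f(A)V]\quad\text{for all polynomials $f$ of degree at most $D$}. \tag{8}$$
This suffices. Let $\rho^2=\mathbb E'\|\hat x\|^2$. Then $\mathbb E'\langle\hat x,V\rangle=\mathbb E'\langle\hat x,u(g)\rangle\le\rho/2$, and so
$$\mathbb E'\|\hat x-tV\|^2\ge\rho^2-t\rho+t^2\ge3t^2/4.$$

**Part I. The equation for $u$.** Define
$$\hat u(s)=\mathbb E\big[u(g)e^{\langle s,g\rangle-\|s\|^2/2}\big]=\mathbb E\,u(g+s).$$
This map sends each monic Hermite polynomial to the corresponding monomial. It is therefore a bijection on polynomials of degree at most $D$. If $\hat u_k$ are the homogeneous parts of $\hat u$, Hermite orthogonality gives
$$\mathbb E\|u(g)\|^2=\|\hat u\|_{\mathcal F}^2,\qquad\text{where}\quad\|\hat u\|_{\mathcal F}^2:=\sum_kk!\,|\hat u_k|^2.$$

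Let $E_s=\exp\big(\sum_i\langle s_i,a_i\rangle-\|s\|^2/2\big)$. Its Taylor coefficients of order at most $D$ span the polynomials of degree at most $D$ in the nonempty rows. Let $VV^\top$ act on each $s_i$ separately. By (3), (4) and $\|V\|=1$,
$$\mathbb E'[E_s\,u(g)]=\mathbb E_V\big[e^{\Phi(s)}\hat u(s-VV^\top s)\big],\qquad\mathbb E'[E_s\,V]=\mathbb E_V\big[e^{\Phi(s)}V\big].$$
Condition (8) says that these two series agree up to degree $D$. After division by $\mathbb E_Ve^{\Phi(s)}$, it becomes
$$(I+\Pi)\hat u=\sum_{j=0}^DM_{1,j},\qquad\Pi\hat u:=\Big(\mathcal T\big[\hat u(s-VV^\top s)-\hat u(s)\big]\Big)_{\le D}, \tag{9}$$
where the subscript denotes truncation at degree $D$.

**Part II. Solving the equation.** Write $\Pi=\sum_{j=0}^D\Pi_j$, where $\Pi_j$ raises the degree by $j$. Let $F(s)=U[s^{\otimes k}]$, with $U$ symmetric in its inputs. Then
$$F(s-VV^\top s)-F(s)=\sum_{v=1}^k(-1)^v\binom kv\,U\big[(VV^\top s)^{\otimes v}\otimes s^{\otimes(k-v)}\big].$$
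The term with index $v$ is linear in $V^{\otimes2v}$. Its contribution to $\Pi_jF$ is obtained by replacing $V^{\otimes2v}$ with $M_{2v,j}$. The result is represented by a contraction of $U$ with the tensor of $M_{2v,j}$.

The Frobenius norm of a contraction of two tensors is at most the product of their norms. So for $k+j\le D$, condition (5) gives
$$\|\Pi_jF\|_{\mathcal F}\le\sqrt{\frac{(k+j)!}{k!}}\sum_{v\ge1}D^v\theta^{2v+j}\,\|F\|_{\mathcal F}\le\frac{4^{-j}}{15}\|F\|_{\mathcal F}.$$
For $k+j>D$ we have $\Pi_jF=0$. Since $\Pi_j$ maps distinct degrees to distinct degrees, the same bound holds for inhomogeneous $F$. Hence $\Pi$ has operator norm at most $4/45$, and $I+\Pi$ is invertible.

The right-hand side of (9) has norm at most $\sum_{j\le D}\sqrt{j!}\,\theta^{1+j}\le1/3$. The solution therefore satisfies $\|\hat u\|_{\mathcal F}\le\frac{45}{41}\cdot\frac13<\frac12$. $\square$

### B.3 Proof of Theorem 4.2

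We use the pairwise testing method of Le Cam and Birgé [Bir83]. Fix a design satisfying (6), and let $\eta=C_2\sigma\sqrt{q/m}$. Let $\mathcal N$ be a maximal $\eta$-separated set of signals. For $x\in\mathcal N$, define the compact convex set
$$G_x=\{x+e:\ \|e\|\le\eta,\ \|e\|_1\le\sqrt{2r}\,\eta\}.$$
By maximality, $x^*\in G_{x_0}$ for some $x_0\in\mathcal N$.

Suppose that $x,x'\in\mathcal N$ are at distance $\delta\ge6\eta$. Every $\Delta\in G_x-G_{x'}$ satisfies
$$\|\Delta\|\ge\tfrac23\delta,\qquad\|\Delta\|_1\le\tfrac43\sqrt{2r}\,\delta,$$
so $\Delta\in\mathcal C$. By (6), the convex sets $AG_x$ and $AG_{x'}$ are at distance at least $\sqrt m\,\delta/3$.

Test $x$ against $x'$ by locating $b$ relative to the hyperplane that bisects a shortest segment between these two sets. The test does not use $S$. If $x^*\in G_x$, then $x$ loses with probability at most $\exp(-m\delta^2/(72\sigma^2))$.

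Return any point of $\mathcal N$ that wins against all points at distance at least $6\eta$, or $0$ if there is none. If $x_0$ wins all its tests, the error is at most $7\eta$.

The differences $x-x_0$ have rank or sparsity at most $2r$. Hence, for $j\ge6$, at most $(Cj)^{Cq}$ points of $\mathcal N$ lie within $(j+1)\eta$ of $x_0$. For sparse vectors this follows from a volume bound on each support. For matrices it follows from [CP11, Lemma 3.1], which gives a $\delta'$-net of size $(9/\delta')^{(2d+1)k}$ for the unit-norm matrices of rank at most $k$.

The probability that $x_0$ loses some test is therefore at most
$$\sum_{j\ge6}(Cj)^{Cq}\exp(-C_2^2j^2q/72),$$
which is below $0.05$ for large $C_2$. $\square$

### B.4 Proof of Corollary 4.5

We give priors that satisfy Assumption 4.3 with $rd/9\le Q\le rd$ and $P\ge d^2/9$. Theorem 4.4 then gives the result.

**Part I. Rank one.** Let $V=uv^\top$, where $u$ and $v$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. With $u'$ an independent copy of $u$,
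$$\|\mathbb EV^{\otimes j}\|=\mathbb E\langle u,u'\rangle^j\le(j/d)^{j/2}.$$
We use the moment–cumulant formula
$$K_j=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{E\in\pi}\mathbb EV^{\otimes|E|}, \tag{10}$$
whose coefficients have total absolute value at most $j^{2j}$. It gives $\|K_j\|\le j^{3j}d^{-j/2}$. So we may take $Q=d$ and $P=d^2$.

**Part II. Rank at least two.** Let $d_0=\lfloor d/2\rfloor$ and $r_0=\lfloor r/2\rfloor$. For small $c$, the hypothesis gives $d_0\ge14D^2$. Let
$$Z=r_0^{-1/2}\,U\,\mathrm{diag}(I_{r_0},0)\,W,$$
where $U,W$ are independent Haar unitary matrices of order $d_0$. Let $V$ be the matrix $[\operatorname{Re}Z,\ \operatorname{Im}Z]$, padded with zeros. Then $V$ has rank at most $r$, norm $1$ and mean $0$. We take $Q=r_0d_0$ and $P=d_0^2$.

For a permutation $\pi\in S_k$ and index tuples $x,x'$, put $\delta_\pi(x,x')=\prod_v\mathbf 1\{x_v=x'_{\pi(v)}\}$. For $k\le d_0$, the Weingarten formula [CS06] states that
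$$\mathbb E\prod_{v=1}^kU_{x_vy_v}\overline{U_{x'_vy'_v}}=\sum_{\pi,\tau\in S_k}\delta_\pi(x,x')\,\delta_\tau(y,y')\,\mathrm{Wg}(\pi^{-1}\tau).$$
Let $J_v=\sum_{l<v}(l\ v)$ be the Jucys–Murphy elements of the group algebra of $S_k$. The following identities hold [MN13]:
$$\mathrm{Wg}=\prod_{v=1}^k(d_0+J_v)^{-1},\qquad\sum_\pi r_0^{\#\mathrm{cycles}(\pi)}\,\pi=\prod_{v=1}^k(r_0+J_v).$$
Applying the formula to both $U$ and $W$, and summing over the inner indices, gives
$$\mathbb E\prod_{v=1}^kZ_{x_vy_v}\overline{Z_{x'_vy'_v}}=\sum_{\pi,\tau}\delta_\pi(x,x')\,\delta_\tau(y,y')\,G(\pi^{-1}\tau),\qquad G=d_0^{-2k}\prod_{v=1}^k\frac{1+J_v/r_0}{(1+J_v/d_0)^2}. \tag{11}$$
Moments and cumulants with unequal numbers of $Z$ and $\overline Z$ vanish, by invariance under multiplication by a phase.

We pass to cumulants by keeping the connected terms, as in [GGN14]. Expand $G$ into words of transpositions. This expansion converges absolutely because $k<d_0$. For each $v$, a word contains three lists of transpositions $(l\ v)$ with $l<v$:

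- The first list has length at most one, with weight $1/r_0$ per transposition.
- The other two lists have any length, with weight $-1/d_0$ per transposition.

A term of (11) consists of a permutation $\pi$ and a word, which together determine $\tau$. The transpositions in the word divide $\{1,\dots,k\}$ into orbits. Each orbit $O$ defines a cluster, made of the factors $Z$ indexed by $O$ and the factors $\overline Z$ indexed by $\pi(O)$.

Transpositions in different orbits commute, and the weights multiply. The terms with a given partition into clusters therefore sum to the product of the single-cluster sums. By uniqueness in the moment–cumulant relation, the joint cumulant of the $2k$ factors is the sum of the terms with a single orbit.

A word with a single orbit has length $l\ge k-1$. At most $k-1$ of its transpositions have weight $1/r_0$, since $J_1=0$. As $r_0\le d_0$, its weight is at most $r_0^{1-k}d_0^{-(l-k+1)}$ in absolute value. There are at most $(3k^2)^l$ words of length $l$, and each tensor $\delta_\pi\delta_\tau$ has norm $d_0^k$.

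For $2k\le3D$ we have $d_0\ge6k^2$. So the cumulant tensor has norm at most
$$k!\,d_0^{k}\,d_0^{-2k}\,r_0^{1-k}\sum_{l\ge k-1}(3k^2)^l\,d_0^{-(l-k+1)}\ \le\ k!\,(3k^2)^k\,r_0\,(r_0d_0)^{-k}.$$
Passing from $(Z,\overline Z)$ to real and imaginary parts costs a factor of at most $2^{2k}$. Since $r_0=Q/\sqrt P$, Assumption 4.3 follows with $j=2k$. $\square$

### B.5 Proof of Corollary 4.6

Take $r$ disjoint blocks of $l=\min\{\lfloor p/r\rfloor,r\}$ coordinates each. Independently in each block, choose one coordinate uniformly and give it the value $\pm r^{-1/2}$ with a random sign. This defines an $r$-sparse unit vector $V$ with mean zero.

The moment tensor of order $j$ of one block vanishes for odd $j$. For even $j$ it has norm $r^{-j/2}l^{-1/2}$. By (10), the cumulant tensor of one block has norm at most $j^{2j}r^{-j/2}l^{-1/2}$.

The blocks are independent and have disjoint supports, so their cumulant tensors add and are orthogonal. Thus
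$$\|K_j\|\le j^{2j}\sqrt{r/l}\;r^{-j/2}.$$
This is Assumption 4.3 with $Q=r$ and $P=rl$. Since $P\ge\frac12\min\{p,r^2\}$, Theorem 4.4 gives the result. $\square$
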